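\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{tikz}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}}
\newcommand{\coNP}{\ensuremath{\mathsf{coNP}}}
\newcommand{\SP}{\ensuremath{\#\mathsf{P}}}
\renewcommand{\paragraph}[1]{\textbf{#1}.}

\title{Two Short Reductions for Counting Linear Regions\\in ReLU Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The number of linear regions of a ReLU network is hard to compute. Stargalla, Hertrich, and Reichman proved that the problem is \SP-hard with one hidden layer, and that even approximation is \NP-hard with two or more. We derive their hardness results from two identities, each proved in a few lines. The first expresses the number of regions of a shallow network through the number of solutions of a subset sum instance. It replaces an appeal to Linial's theorem on hyperplane arrangements. The second shows that two hidden layers can place the same pyramid over every satisfying assignment of a formula. It replaces four separate constructions, and it gives with two hidden layers the inapproximability ratio $(2^n+1)^{-1}$ for which the original proof needs three.
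\end{abstract}

\section{Introduction}

A neural network with rectified linear unit (ReLU) activations divides its input space into \emph{linear regions}, on each of which it computes an affine function. Since \cite{pascanu,montufar}, the number of these regions has served as a proxy for how complicated the network is. Stargalla, Hertrich, and Reichman~\cite{shr} identified six different notions of a linear region in the literature and showed that counting regions is intractable for all of them.

Their proof for shallow networks imports the hardness of counting the cells of a hyperplane arrangement, which in turn rests on the theory of the chromatic polynomial. Their proofs for deeper networks use a basic reduction from SAT and three different modifications of it. The purpose of this paper is to show that one explicit network suffices in each case.

\subsection{Our Contributions}

We prove the following theorem. The six definitions, numbered as in \cite{shr}, and the two problems are recalled in Section~\ref{sec:definitions}.

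\begin{theorem}\label{thm:main}
Fix integers $K,L\geq 1$ and consider ReLU networks with $L$ hidden layers, whose input dimension $n$ is part of the input.
\begin{enumerate}
\item[(a)] \textsc{Linear region counting} is \SP-hard for each of Definitions~\ref{def:1}--\ref{def:6}. If $L=1$, it is \SP-complete for Definitions~\ref{def:1}--\ref{def:4}.
\item[(b)] Let $L\geq 2$. For each of Definitions~\ref{def:3}--\ref{def:6}, \textsc{$K$-region-decision} is \NP-hard, and \NP-complete if $K=1$. For the same definitions, it is \NP-hard to approximate \textsc{Linear region counting} within any ratio larger than $(2^n+1)^{-1}$.
\end{enumerate}
\end{theorem}

This contains Theorems~4.2, 5.3, 5.8, and~5.9 and Lemmas~5.2 and~5.7 of \cite{shr}. The only complexity results that the proof takes for granted are the hardness of SAT and \#3-SAT and, for membership in \NP{} and \SP, polynomial-time linear programming.

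\paragraph{One hidden layer}
Write $\sigma(u)=\max(0,u)$. In Section~\ref{sec:shallow} we show that, for positive integers $w_1,\dots,w_n,t$, the network
\[
\sum_{i=1}^n\bigl(\sigma(x_i)+\sigma(x_i-1)\bigr)+\sigma(w^\top x-t)
\qquad\text{has}\qquad
2\cdot 3^n-2^n-\bigl|\{z\in\{0,1\}^n: w^\top z=t\}\bigr|
\]
regions under all six definitions. The proof counts the boxes of a grid that one hyperplane misses. In comparison, \cite{shr} uses a theorem of Linial~\cite{linial}. Its proof passes from cells to acyclic orientations, then to the chromatic polynomial by Stanley's theorem~\cite{stanley}, and then to colorings by interpolation. We need none of these steps, and we make a single oracle query. Our weights are large integers written in binary, as the problem allows. We do not recover the additional remark of \cite{shr} that shallow networks remain hard with weights in $\{0,\pm1\}$ and no biases.

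\paragraph{Two or more hidden layers}
In Section~\ref{sec:deep} we turn a formula into a network with two hidden layers that has one region if the formula is unsatisfiable, and at least $2^n+1$ regions otherwise. The architecture is that of \cite[Lemma~5.2]{shr}. The new step is to lower the threshold of the clause neurons to $1/2$ and to use the same value for the last neuron, after which the computed function can be written down exactly. This makes three further constructions of \cite{shr} unnecessary: a gadget for $K\geq2$, a third hidden layer that evens out the function near the satisfying assignments, and a sum of independent copies that amplifies the gap. For two hidden layers, it also improves the ratio from $2^{-O(n^{1-\varepsilon})}$ to $(2^n+1)^{-1}$.

\paragraph{Polynomial space}
For completeness, Section~\ref{sec:pspace} reproves the polynomial-space upper bound of \cite{shr}, without searching through all possible coefficient vectors.

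\subsection{Related work}

Wang~\cite{wang} obtained the first hardness result for counting regions, using networks of logarithmic depth. The closest work to ours is \cite{shr}. Besides the architecture mentioned above, we take from it the observation that the six definitions agree for suitably oriented sums of ReLUs, and the certificates for membership in \NP{} and \SP. We prove all of these facts below.

Encoding subset sums in the position of a hyperplane is an old idea. Reductions of this kind show the hardness of degeneracy testing and vertex counting for polyhedra \cite{ckm,dyer} and of computing the volume of a truncated cube \cite{dyerfrieze}. Hlin\v{e}n\'y~\cite{hlineny} proved that computing the Tutte polynomial is \SP-hard for the matroids known as spikes. After homogenization, our arrangement represents a spike with one element deleted, so Lemma~\ref{lem:grid} can be viewed as an elementary geometric form of the same phenomenon.

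Simulating clauses by ReLUs goes back to Katz et al.~\cite{katz}. S\"alzer and Lange~\cite{saelzer} combine it with a gadget that forces Boolean inputs in a single hidden layer; see \cite{unified} for a recent streamlined treatment. Froese, Grillo, and Skutella~\cite{fgs} proved that it is \NP-hard to decide whether a shallow network takes a positive value. As noted in \cite{shr}, this gives another proof of hardness for $K=1$ (see also \cite[Appendix~G.4]{ggm}). The existence of a positive value does not by itself give an exponential gap in the number of regions.

\section{Preliminaries}

We call a subset of $\RR^n$ \emph{full-dimensional} if its interior is nonempty.

\paragraph{Polyhedral complexes and hyperplane arrangements}
A \emph{polyhedral complex} is a finite family of polyhedra, closed under taking faces, in which any two members intersect in a common, possibly empty, face. It is \emph{compatible} with $f:\RR^n\to\RR$ if it covers $\RR^n$ and $f$ is affine on each member. The \emph{cells} of a finite family of hyperplanes are the connected components of the complement of their union. Equivalently, they are the nonempty sets obtained by intersecting one open side of each hyperplane. Their closures are the full-dimensional members of a polyhedral complex.

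\paragraph{ReLU networks}
A network $N$ with $L$ hidden layers consists of affine maps $T^{(1)},\dots,T^{(L+1)}$ with rational coefficients. It computes
\[
f_N=T^{(L+1)}\circ\sigma\circ T^{(L)}\circ\dots\circ\sigma\circ T^{(1)}:\RR^n\to\RR,
\]
where $\sigma$ acts coordinatewise. This function is continuous and has a compatible complex. We write $s$ for the number of hidden neurons and $\langle N\rangle$ for the length of the binary encoding of $N$. The \emph{activation pattern} of an input is the vector in $\{0,1\}^s$ that records which hidden neurons have positive output. We denote the set of inputs with pattern $a$ by $S_a$.

\paragraph{Computational complexity}
We refer to \cite{arorabarak} for complexity classes and for the hardness of SAT and \#3-SAT. As usual, \SP-hardness refers to polynomial-time oracle reductions. Given positive integers $w_1,\dots,w_n,t$, the problem \#\textsc{Subset sum} asks for
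\[
Z(w,t):=\bigl|\{z\in\{0,1\}^n:w^\top z=t\}\bigr|.
\]
It is \SP-hard because the textbook reduction from 3-SAT \cite[Section~34.5.5]{clrs} preserves the number of solutions.\footnote{Use one decimal digit per variable and one per clause. Each literal gives a number with digit $1$ at its variable and at the clauses containing it. Each clause gives two slack numbers, with digit $1$ and $2$, respectively, at that clause. All other digits are $0$. The target has digit $1$ at every variable and $4$ at every clause. No carries occur, so a solution selects one literal per variable. A clause with one, two, or three selected literals has exactly one valid choice of slack numbers, and a clause without selected literals has none.}

\section{Definitions of linear regions}\label{sec:definitions}

We recall the six notions from \cite{shr} and write $R_j$ for the number of regions of $N$ under Definition~$j$.

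\begin{definition}\label{def:1}
An \emph{activation region} is a nonempty set $S_a$.
\end{definition}
\begin{definition}\label{def:2}
A \emph{proper activation region} is a full-dimensional set $S_a$.
\end{definition}
\begin{definition}\label{def:3}
The number of \emph{convex regions} is the least number of full-dimensional members in a polyhedral complex compatible with $f_N$.
\end{definition}
\begin{definition}\label{def:4}
An \emph{open connected region} is a maximal open connected set on which $f_N$ is affine.
\end{definition}
\begin{definition}\label{def:5}
A \emph{closed connected region} is a maximal full-dimensional closed connected set on which $f_N$ is affine.
\end{definition}
\begin{definition}\label{def:6}
An \emph{affine region} is a maximal full-dimensional set on which $f_N$ is affine.
\end{definition}

\subsection{Basic properties}\label{sec:basic}

A \emph{piece} of $f_N$ is an affine function that agrees with $f_N$ on a nonempty open set. Counting pieces lets us treat the last four definitions together.

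\begin{lemma}\label{lem:sandwich}
Suppose that $f_N$ has $p$ pieces and a compatible complex with $q$ full-dimensional members. Then $p=R_6\leq R_j\leq q$ for $j\in\{3,4,5,6\}$. In particular, $R_j=1$ if and only if $f_N$ is affine.
\end{lemma}
\begin{proof}
The interiors of the $q$ members have dense union, so every piece is computed on one of them. As this holds for every compatible complex, $p\leq R_3\leq q$.

For $j\geq4$, a region contains a nonempty open set and thus determines a piece $g$. Let $E_g=\{x:f_N(x)=g(x)\}$. By maximality, the regions belonging to $g$ are the components of the interior of $E_g$ if $j=4$, the full-dimensional components of $E_g$ if $j=5$, and $E_g$ itself if $j=6$. Hence $R_j\geq p=R_6$. This description also shows that each of the $q$ interiors lies in exactly one region. Every region shares a nonempty open set with one of these interiors and therefore contains it, so $R_j\leq q$.

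Finally, $p=1$ forces $f_N$ to be affine by density, and an affine $f_N$ admits $q=1$.
\end{proof}

The next standard fact is needed only for upper bounds.

\begin{lemma}\label{lem:lp}
Given $N$ and $a\in\{0,1\}^s$, one can decide in polynomial time whether $S_a$ is nonempty and whether it is full-dimensional, and compute an affine function $f^a$ that equals $f_N$ on $S_a$. The pieces of $f_N$ are exactly the functions $f^a$ with $S_a$ full-dimensional.
\end{lemma}
\begin{proof}
Replace the ReLU at neuron $i$ by the identity if $a_i=1$ and by zero otherwise. The input $g_i^a$ of neuron $i$ and the output $f^a$ become affine functions of $x$. Their coefficients are obtained by multiplying at most $L+1$ given rational matrices, which takes polynomial time. By induction over the layers, $S_a$ is the solution set of the system $g_i^a>0$ for $a_i=1$ and $g_i^a\leq0$ for $a_i=0$. It is full-dimensional exactly if the system stays feasible when all nonconstant inequalities are made strict. Both feasibility questions are linear programs: maximize a common slack, capped at $1$, in the strict inequalities. The last claim holds because the finitely many convex sets $S_a$ cover $\RR^n$, and those that are not full-dimensional lie in hyperplanes.
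\end{proof}

\paragraph{Adding layers}
If $f_N\geq0$, then $f_N=\sigma(f_N+1)-1$. This adds a hidden layer whose only neuron is always active, so it changes none of $R_1,\dots,R_6$. Both of our reductions produce nonnegative functions. It therefore suffices to prove hardness for $L=1$ in Theorem~\ref{thm:main}(a) and for $L=2$ in Theorem~\ref{thm:main}(b).

\subsection{Problem definitions}

Fix one of the six definitions, and let $R$ be the corresponding number of regions.

\textsc{$K$-region-decision}\\
\textbf{Input:} A network $N$.\\
\textbf{Task:} Decide whether $R>K$.

\textsc{Linear region counting}\\
\textbf{Input:} A network $N$.\\
\textbf{Task:} Compute $R$.

To \emph{approximate} the second problem within ratio $\rho\leq1$ means to output a number $Q$ with $\rho R\leq Q\leq R$.

\section{Counting regions: one hidden layer}\label{sec:shallow}

\textbf{Proof idea.}
The facet hyperplanes of the unit cube divide $\RR^n$ into $3^n$ boxes. Add a hyperplane with a positive normal vector. Each vertex of the cube above it is the lowest corner of a box that is not cut, and each vertex below it is the highest corner of such a box. A vertex on the hyperplane plays both roles, so it reduces the number of cells by one; see Figure~\ref{fig:grid}.

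\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.9]
\fill[gray!25] (-1,0) rectangle (0,2);
\fill[gray!25] (0,-1) rectangle (1,1);
\fill[gray!25] (1,-1) rectangle (2,0);
\draw (0,-1)--(0,2) (1,-1)--(1,2) (-1,0)--(2,0) (-1,1)--(2,1);
\draw[very thick,blue] (-1,1.5)--(1.5,-1);
\begin{scope}[xshift=5cm]
\fill[gray!25] (-1,1) rectangle (0,2);
\fill[gray!25] (0,0) rectangle (1,1);
\fill[gray!25] (1,-1) rectangle (2,0);
\draw (0,-1)--(0,2) (1,-1)--(1,2) (-1,0)--(2,0) (-1,1)--(2,1);
\draw[very thick,blue] (-1,2)--(2,-1);
\fill (0,1) circle (2.5pt);
\fill (1,0) circle (2.5pt);
\end{scope}
\end{tikzpicture}
\caption{The arrangement for $w=(2,2)$, with the cut boxes shaded. For $t=1$ (left), there are no solutions and $14$ cells. For $t=2$ (right), there are two solutions and $12$ cells.}
\label{fig:grid}
\end{figure}

\begin{lemma}\label{lem:grid}
For $w_1,\dots,w_n>0$, the hyperplanes $x_i=0$ and $x_i=1$ for $i=1,\dots,n$, together with $w^\top x=t$, have exactly $2\cdot3^n-2^n-Z(w,t)$ cells.
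\end{lemma}
\begin{proof}
The cells of the first $2n$ hyperplanes are the $3^n$ boxes with factors $(-\infty,0)$, $(0,1)$, or $(1,\infty)$. The last hyperplane cuts a box in two unless the box lies in $\{w^\top x>t\}$ or in $\{w^\top x<t\}$.

Since $w$ is positive, a box in $\{w^\top x>t\}$ has no factor $(-\infty,0)$. The boxes without this factor correspond bijectively to their lowest corners $z\in\{0,1\}^n$, and such a box lies in $\{w^\top x>t\}$ exactly if $w^\top z\geq t$. Symmetrically, the boxes in $\{w^\top x<t\}$ correspond to their highest corners, which are the points $z\in\{0,1\}^n$ with $w^\top z\leq t$. So the number of uncut boxes is
\[
|\{z: w^\top z\geq t\}|+|\{z: w^\top z\leq t\}|=2^n+Z(w,t).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
\emph{Hardness.} Given an instance $(w,t)$ of \#\textsc{Subset sum}, let $g_1,\dots,g_{2n+1}$ be the affine functions $x_i$, $x_i-1$, and $w^\top x-t$. Let $N$ be the network $\sum_k\sigma(g_k)$, and let $c$ be the number of cells in Lemma~\ref{lem:grid}. We claim that $R_1=\dots=R_6=c$.

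Different cells have different activation patterns. Moving any point slightly in the direction $-(1,\dots,1)$ keeps the positive $g_k$ positive and makes all others negative. Thus every activation pattern is the pattern of a cell, and $R_1=R_2=c$.

On a cell whose set of active neurons is $I$, we have $f_N=\sum_{k\in I}g_k$. On this cell, every other sum $\sum_{k\in J}g_k$ is strictly smaller, because it omits a positive term or includes a negative one. Hence different cells carry different pieces, and Lemma~\ref{lem:sandwich} with $p=q=c$ proves the claim.

For every definition, a single query therefore yields $Z(w,t)=2\cdot3^n-2^n-R_j$.

\emph{Membership.} By Lemma~\ref{lem:lp}, $R_1$ and $R_2$ count vectors $a$ with a property that can be tested in polynomial time, so they are in \SP. Now let $N$ be any network with one hidden layer. Using $\sigma(-u)=\sigma(u)-u$ and $\sigma(\lambda u)=\lambda\sigma(u)$ for $\lambda>0$, we can collect terms in polynomial time to obtain
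\[
f_N=h_0+\sum_{k=1}^m c_k\,\sigma(h_k),
\]
where all $h_k$ are affine, all $c_k$ are nonzero, and the zero sets $H_1,\dots,H_m$ of $h_1,\dots,h_m$ are distinct hyperplanes. An open set that meets $H_k$ contains a point of $H_k$ lying on no other of these hyperplanes. Near that point exactly one summand fails to be affine, so $f_N$ is not affine on the set. The open connected regions are therefore the cells of $H_1,\dots,H_m$. The cells give a compatible complex, so $R_3\leq R_4$, and Lemma~\ref{lem:sandwich} with $q=R_3$ gives $R_4\leq R_3$. Both numbers thus count the vectors $e\in\{\pm1\}^m$ for which the system $e_kh_k(x)>0$, $k=1,\dots,m$, is feasible. This is a \SP{} function.
\end{proof}

\section{Counting regions: two or more hidden layers}\label{sec:deep}

\textbf{Proof idea.}
Place a pyramid of height $1/2$ over the $\ell_1$-ball of radius $1/2$ around every Boolean point, and subtract a penalty for each clause. We want the penalty to vanish on the \emph{whole} ball if the center satisfies the clause, and to erase the whole pyramid otherwise. The threshold $1/2$ achieves both. With the threshold $1$ used in \cite{shr}, a clause with exactly one true literal creates a fold through the center, so the shape of the remaining pyramid depends on the formula.

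\subsection{One pyramid per satisfying assignment}

Let $\phi$ be a CNF formula with $n$ variables and $m$ clauses. After deleting repeated literals and tautological clauses, no clause mentions a variable twice. For a clause $C$, let $\ell_C(x)$ be the sum of its literals, reading $\neg x_i$ as $1-x_i$. At a Boolean point, $\ell_C$ counts the true literals of $C$. Its linear coefficients lie in $\{0,\pm1\}$, so
\begin{equation}\label{eq:lip}
|\ell_C(x)-\ell_C(z)|\leq\|x-z\|_1\qquad\text{for all }x,z\in\RR^n.
\end{equation}
The $\ell_1$-distance from $x$ to $\{0,1\}^n$, which is the function $-T_n$ of \cite{shr}, is
\[
D(x)=\sum_{i=1}^n\min(|x_i|,|x_i-1|)=\sum_{i=1}^n\bigl(\sigma(-x_i)+\sigma(x_i)-\sigma(2x_i-1)+\sigma(2x_i-2)\bigr).
\]
Hence
\[
F_\phi(x):=\sigma\Bigl(\tfrac12-D(x)-\sum_{C}\sigma\bigl(\tfrac12-\ell_C(x)\bigr)\Bigr)
\]
is computed by a network $N_\phi$ with two hidden layers, of widths $4n+m$ and $1$, that can be built in polynomial time.

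\begin{lemma}\label{lem:pyramid}
Let $x\in\RR^n$, and let $z\in\{0,1\}^n$ be closest to $x$ in the $\ell_1$-norm. Then
\[
F_\phi(x)=\begin{cases}\sigma\bigl(\tfrac12-\|x-z\|_1\bigr)&\text{if $z$ satisfies $\phi$,}\\ 0&\text{otherwise.}\end{cases}
\]
\end{lemma}
\begin{proof}
Put $r=\|x-z\|_1=D(x)$. If $r\geq1/2$, both sides are zero, so let $r<1/2$. If $z$ satisfies $\phi$, then \eqref{eq:lip} gives $\ell_C(x)\geq1-r>1/2$ for every $C$, and all clause terms vanish. If $z$ violates a clause $C$, then \eqref{eq:lip} gives $\ell_C(x)\leq r$. The term of $C$ is then at least $1/2-r$, and $F_\phi(x)=0$.
\end{proof}

\subsection{Hardness of decision and approximation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
\emph{Hardness.} We apply Lemma~\ref{lem:pyramid}. If $\phi$ is unsatisfiable, then $F_\phi\equiv0$. If $z$ satisfies $\phi$, then $F_\phi(x)=\frac12-\|x-z\|_1$ near $z$. The $2^n$ functions $\frac12-e^\top(x-z)$ with $e\in\{\pm1\}^n$ are then pieces of $F_\phi$. So is the zero function, which is computed far from the cube. By Lemma~\ref{lem:sandwich}, for $j\in\{3,4,5,6\}$,
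\[
R_j=1\ \text{ if $\phi$ is unsatisfiable},\qquad R_j\geq2^n+1\ \text{ if $\phi$ is satisfiable}.
\]
An approximation within a ratio larger than $(2^n+1)^{-1}$ therefore exceeds $1$ if and only if $\phi$ is satisfiable. By adding unused variables we may assume $n\geq K$, and then also $R_j>K$ if and only if $\phi$ is satisfiable.

\emph{Membership.} By Lemma~\ref{lem:sandwich}, a network has $R_j>1$ exactly if it has two different pieces. By Lemma~\ref{lem:lp}, two patterns $a,b$ with full-dimensional $S_a,S_b$ and $f^a\neq f^b$ certify this in polynomial time.
\end{proof}

For fixed $\varepsilon\in(0,1)$, a ratio $2^{-O(n^{1-\varepsilon})}$ exceeds $(2^n+1)^{-1}$ once $n$ is large, and unused variables make $n$ large. Thus \cite[Theorem~5.9]{shr} follows as well. The lower bounds in \cite[Corollaries~5.4 and~5.5]{shr} follow from $N_\phi$ by the arguments given there, which we repeat.

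\begin{corollary}
Fix $K\geq1$ and $L\geq2$, and consider networks with $L$ hidden layers. Deciding whether two networks compute the same function is \coNP-hard. Under the Exponential Time Hypothesis, neither \textsc{$K$-region-decision} nor \textsc{Linear region counting} can be solved in time $2^{o(n)}\operatorname{poly}(\langle N\rangle)$ or $2^{o(\sqrt{\langle N\rangle})}$ for Definitions~\ref{def:3}--\ref{def:6}.
\end{corollary}
\begin{proof}
For the first claim, compare $N_\phi$, extended to $L$ hidden layers, with the zero network. For the second, let $\phi$ be a 3-CNF formula. All weights and biases of $N_\phi$ then come from a fixed finite set, so $\langle N_\phi\rangle=O(n(n+m))$. Either running time would decide 3-SAT in time $2^{o(n+m)}$, which contradicts the hypothesis~\cite{ipz}.
\end{proof}

\section{Counting regions in polynomial space}\label{sec:pspace}

To count affine regions without storing them, we count each piece at its first occurrence.

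\begin{theorem}[{\cite[Theorem~6.4]{shr}}]
For Definitions~\ref{def:1}, \ref{def:2}, and~\ref{def:6}, \textsc{Linear region counting} can be solved in polynomial space, even if the depth is part of the input.
\end{theorem}
\begin{proof}
Loop over all $a\in\{0,1\}^s$ with a counter of $s+1$ bits. For $R_1$, count $a$ if $S_a$ is nonempty. For $R_2$, count $a$ if $S_a$ is full-dimensional. For $R_6$, count $a$ if $S_a$ is full-dimensional and an inner loop finds no lexicographically smaller $b$ with $S_b$ full-dimensional and $f^b=f^a$. By Lemma~\ref{lem:lp}, each test takes polynomial time, and the last procedure counts every piece once. Its result is $R_6$ by Lemma~\ref{lem:sandwich}.
\end{proof}

\section{Conclusion}

We obtained the hardness of counting linear regions from two explicit networks: a grid cut by one hyperplane, and one pyramid per satisfying assignment. The first cannot show hardness of approximation, because its number of regions always lies within $2^{n+1}$ of $2\cdot3^n$. The question from \cite{shr} of whether approximation is hard with one hidden layer therefore needs a different construction. Our arguments also leave open whether counting for one hidden layer is in \SP{} under Definitions~\ref{def:5} and~\ref{def:6}.

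\subsubsection*{AI disclosure}
This paper, including its proofs, was written by a large language model.

\end{document}
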